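\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}

\newcommand{\N}{\ensuremath{\mathbb{N}}}
\newcommand{\Z}{\ensuremath{\mathbb{Z}}}
\newcommand{\bin}{\ensuremath{\{0,1\}}}
\newcommand{\PPMun}{\ensuremath{\mathrm{PPM}^*}}
\newcommand{\LZ}{\ensuremath{\mathrm{LZ}}}
\newcommand{\occ}[2]{\ensuremath{\mathrm{occ}(#1,#2)}}
\newcommand{\pre}{\upharpoonright}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Lift}{Lift}
\DeclareMathOperator{\Tagg}{Tag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Sharp Bounds for \PPMun\ on Sequences of\\ Lempel-Ziv 78 Ratio One or Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
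\maketitle

\begin{abstract}
In this paper we determine how differently the compressor \PPMun\ (with escape Method C) can behave from Lempel-Ziv 78 (LZ) on binary sequences whose LZ compression ratio is $1$ or $0$. Jordon and Moser gave a normal sequence of LZ ratio $1$ whose first $N$ bits \PPMun\ encodes in $O(N\log\log N/\log N)$ bits. For every function $f$ tending to infinity, we build a normal sequence of LZ ratio $1$ for which $f(N)\,N\log\log N/\log^3N$ bits suffice when $N$ is large. This is optimal: no sequence of LZ ratio $1$ allows $f$ to be replaced by a constant. We also settle their question about the opposite separation. Every sequence of LZ ratio $0$ has \PPMun\ ratio at most $(\log_2 3)/3=0.528\ldots$, and some normal sequence of LZ ratio $0$ attains this value.
\end{abstract}

\section{Introduction}

A binary sequence is \emph{normal} in the sense of Borel \cite{Borel} when any two strings of equal length appear in it with the same limiting frequency. Normality can also be expressed through compression, since the normal sequences are exactly those which no lossless finite-state compressor can compress \cite{SS,DLLM,BH}.

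It is therefore natural to test stronger compressors on normal sequences, and to use such sequences to tell compressors apart. Becher, Carton and Heiber \cite{BCH} do this for automata with additional storage. Lathrop and Strauss \cite{LS} show that the Lempel-Ziv 78 algorithm (LZ) \cite{ZL} compresses some normal sequences. Pierce and Shields \cite{PS} use repeated de Bruijn strings to build sequences that are incompressible by LZ and fully compressible by a version of Lempel-Ziv 77. Mayordomo, Moser and Perifel \cite{MMP} prove that LZ, pushdown compression and polylogarithmic space compression are pairwise incomparable.

Our subject is \PPMun\ \cite{CT}, the version of Prediction by Partial Matching \cite{CW} in which contexts may be arbitrarily long. The closest earlier work is that of Jordon and Moser \cite{JM}. They prove that a sequence of the Pierce--Shields type, which is normal and has LZ ratio $1$, has \PPMun\ ratio $0$. Summing their estimates gives a code of length $O(N\log\log N/\log N)$ for the first $N$ bits, and we know of no better bound for a sequence of LZ ratio $1$. They later studied the automatic complexity of these sequences \cite{JM2}. In \cite{JM} they ask whether some sequence separates the two algorithms in the opposite way.

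We work with the version of \PPMun\ used in \cite{JM}, over the binary alphabet and with escape Method C, and find the exact extent of the separation in both directions. Write
$$\Phi(N)=\frac{N\log\log N}{\log^3N}.$$
Our main result (Theorem \ref{main}) is that for every $f$ tending to infinity there is a normal sequence $S$ of LZ ratio $1$ whose first $N$ bits are encoded by \PPMun\ in at most $f(N)\Phi(N)$ bits, for all large $N$. Conversely, on every sequence of LZ ratio $1$ the length of the \PPMun\ code divided by $\Phi(N)$ tends to infinity. Thus the bound of \cite{JM} is improved by a factor $(\log^2N)/f(N)$, and no further improvement is possible. The sequence in \cite{JM} enumerates all strings in order of length. No such sequence can do better than order $N/\log N$ (Remark \ref{enum}), so a different construction is needed.

For the opposite direction, we show that no sequence has LZ ratio $0$ and \PPMun\ ratio $1$. The largest \PPMun\ ratio that a sequence of LZ ratio $0$ can have is exactly
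$$\gamma=\frac{\log_23}{3}=0.528\ldots,$$
and it is attained by a normal sequence (Theorem \ref{opposite}).

Several of our tools come from elsewhere. Repeating cyclic strings to defeat LZ is the idea of \cite{PS,JM}. Special and bispecial strings are standard in combinatorics on words \cite{Cassaigne}. Our lifting operation is a shift register version of Lempel's homomorphism of de Bruijn graphs \cite{Lempel}. One step in our bound on the number of escapes adapts the charging argument of K\"arkk\"ainen, Manzini and Puglisi \cite{KMP}. The number of escapes of a simplified \PPMun\ has also been used in text indexing \cite{STPD}. Finally, the sequence attaining $\gamma$ resembles the concatenations of prefixes studied by Lagarde and Perifel \cite{LP}, and we count its LZ phrases as they do.

\section{Preliminaries}

Strings are elements of $\bin^*$ and sequences are elements of $\bin^\omega$. We write $\lambda$ for the empty string, $\bar b$ for the complement of a bit $b$, and $x[i..j]$ for the bits of $x$ in positions $i$ to $j$. Positions start at $0$, and $x[i..j]=\lambda$ if $j<i$. We put $x\pre N=x[0..N-1]$. The number of possibly overlapping occurrences of $w$ in $x$ is $\occ wx$. Logarithms have base $2$.

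A sequence $S$ is \emph{normal} if $\occ w{S\pre N}/N\to2^{-|w|}$ for every string $w$. The \emph{best-case} and \emph{worst-case compression ratios} of a compressor $C$ on $S$ are
$$\rho_C(S)=\liminf_{N\to\infty}\frac{|C(S\pre N)|}{N}\quad\text{and}\quad R_C(S)=\limsup_{N\to\infty}\frac{|C(S\pre N)|}{N}.$$

LZ cuts a string $x$ into \emph{phrases} from left to right. Each phrase is the shortest nonempty string that is not an earlier phrase, except that the last may be cut short by the end of $x$. So all phrases but the last are distinct, and every nonempty proper prefix of a phrase is an earlier phrase. Let $c(x)$ be the number of phrases. Each phrase is encoded by a pointer and a bit, and with the usual pointer codes $|\LZ(x)|=(1+o(1))\,c(x)\log c(x)$. For $|x|=N$ one has $\sqrt N\le c(x)\le(1+o(1))N/\log N$. This gives the first two of the following standard facts.
\begin{enumerate}
\item[(L1)] Always $R_\LZ(S)\le1$, and $\rho_\LZ(S)=1$ if and only if $c(S\pre N)\ge(1-o(1))N/\log N$.
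\item[(L2)] Along any family of strings of lengths $N\to\infty$, we have $|\LZ(x)|/N\to0$ if and only if $c(x)(\log N)/N\to0$.
\item[(L3)] If $\rho_\LZ(S)=1$, then $S$ is normal.
\end{enumerate}
The third holds because LZ asymptotically matches every lossless finite-state compressor \cite{ZL}, and every sequence that is not normal has best-case ratio below $1$ for some such compressor \cite{SS,DLLM,BH}. See also \cite{LS}.

\section{Description of the \PPMun\ Algorithm}

As in \cite{JM}, escapes are weighted by Moffat's Method C \cite{Moffat}, no exclusions are made, and arithmetic coding is exact.

\subsection{Contexts}

Let $x$ be an input of length $N$. \emph{Step} $i$ encodes the bit $x[i]$. For $0\le i\le N$, a string $u$ and a bit $b$, put
$$\cnt_i(u,b)=\occ{ub}{x\pre i},\qquad \cnt_i(u)=\cnt_i(u,0)+\cnt_i(u,1).$$
We say that step $j$ \emph{follows} $u$ if $u$ is a suffix of $x\pre j$. Thus $\cnt_i(u)$ is the number of steps before $i$ that follow $u$. At step $i$, the string $u$ is \emph{deterministic} if exactly one of $\cnt_i(u,0)$ and $\cnt_i(u,1)$ is positive, and \emph{branching} if both are. A branching string stays branching, and its suffixes are branching too.

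The \emph{relevant contexts} at step $i$ are the suffixes $u$ of $x\pre i$ with $\cnt_i(u)\ge1$. Each of them occurs at least twice in $x\pre i$, so each is stored in the model described in \cite{JM}. The encoder starts from the shortest deterministic relevant context, or from the longest relevant context if none is deterministic. A context $u$ that has been followed by $d$ different bits gives probability $\cnt_i(u,b)/(\cnt_i(u)+d)$ to the bit $b$ and probability $d/(\cnt_i(u)+d)$ to an escape. If $x[i]$ has count $0$, an escape is sent and the context is shortened by one bit. When no context is left, both bits have probability $1/2$.

\subsection{The Cost of a Step}

The \emph{cost} of a step is minus the logarithm of the product of the probabilities it uses, and $\cost(x)$ is the total over all steps. Arithmetic coding gives $|\PPMun(x)|=\cost(x)+O(1)$.

Call a step \emph{initial} if $\lambda$ is not yet branching. The initial steps encode the first run of equal bits and the bit after it. They cost at most $2\log N+2$ in total.

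At any other step $i$, let $u_i$ be the longest branching suffix of $x\pre i$. It has an earlier occurrence, so it is a proper suffix. Let $v_i$ be the suffix that is one bit longer, and let $b=x[i]$. Since $v_i$ is not branching, exactly one of the three cases in Table \ref{costs} applies.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\hline
type & condition & cost\\ \hline
\emph{hit} & $\cnt_i(v_i,b)\ge1$ & $\log\dfrac{\cnt_i(v_i)+1}{\cnt_i(v_i)}$\\
\emph{miss} & $\cnt_i(v_i,\bar b)\ge1$ & $\log(\cnt_i(v_i)+1)+\log\dfrac{\cnt_i(u_i)+2}{\cnt_i(u_i,b)}$\\
\emph{guess} & $\cnt_i(v_i)=0$ & $\log\dfrac{\cnt_i(u_i)+2}{\cnt_i(u_i,b)}$\\[2mm] \hline
\end{tabular}
\caption{The three types of non-initial step.}
\label{costs}
\end{table}

\begin{lemma}\label{basic}
The following hold for every input $x$.
\begin{enumerate}
\item If step $i$ is a miss or a guess, the occurrence of $v_ix[i]$ ending at $i$ is its first occurrence.
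\item If $x[s..i]$ is a first occurrence, every relevant context at a later step starts after position $s$.
\item For each string $v$, the steps with $v_i=v$ include at most one guess and at most one miss, and a miss is the last of them. If they include hits, these cost at most $\log\cnt_j(v)$ in total, for any $j$ after the last of these hits.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 says that $\cnt_i(v_i,x[i])=0$. Part 2 holds because a relevant context has an earlier occurrence, and hence so do its substrings. For part 3, the count $\cnt_i(v)$ strictly increases along these steps, a guess requires count $0$, and a miss makes $v$ branching. The hits have distinct counts $m$ with $1\le m<\cnt_j(v)$, and the sum of $\log\frac{m+1}m$ over this range is $\log\cnt_j(v)$.
\end{proof}

\section{An Analysis of \PPMun}

In this section we build the sequence $S$ and bound the length of its \PPMun\ code. LZ is treated in Section \ref{lz}.

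\subsection{Special Strings}

A string $u$ is \emph{right special} in $x$ if $u0$ and $u1$ both occur in $x$. It is \emph{bispecial} if $0u$ and $1u$ occur as well. Bispecial strings control the cost from above.

\begin{lemma}\label{upper}
Let $|x|=N$ and $\ell\ge1$. Suppose that at most $B$ strings of length less than $\ell$ are bispecial in $x$ or are prefixes of $x$. Suppose also that at most $D$ steps follow a right special string of length $\ell$. Then
$$\cost(x)\le8B\log\Big(2+\frac{\ell(N+1)}B\Big)+2(D+2)\log(N+2).$$
\end{lemma}

\begin{proof}
At most $D$ steps have $|u_i|\ge\ell$, and each costs at most $2\log(N+2)$. The last term covers these steps and the initial ones.

Now let $u_i=u$ with $|u|<\ell$, and write $v_i=au$. Since $u$ is branching and $au$ is not, some occurrence of $u$ is not preceded by $a$. So $u$ is bispecial or a prefix of $x$. By Lemma \ref{basic}(3) and Table \ref{costs}, the steps with $v_i=au$ cost at most $4\log(\occ ux+2)$ in total. Hence those with $u_i=u$ cost at most $8\log(\occ ux+2)$. The sum of $\occ ux$ over all $u$ with $|u|<\ell$ is at most $\ell(N+1)$, and concavity of the logarithm gives the first term.
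\end{proof}

Right special strings control the cost from below.

\begin{lemma}\label{lower}
Let $|x|=N$ and $\ell\ge1$. Then $\cost(x)\ge\sum_u\log\cnt_N(u)$, where $u$ ranges over the right special strings of length $\ell$ in $x$.
\end{lemma}

\begin{proof}
No step follows two different strings of length $\ell$. So it suffices to show that the $m=\cnt_N(u)$ steps following a right special string $u$ cost at least $\log m$.

Suppose the $r$th of them is the first whose bit differs from that of the first. At that step $u$ is deterministic with count $r-1$. The shortest deterministic context is a suffix of $u$, has count at least $r-1$, and predicts the wrong bit. The escape costs at least $\log r$.

At the $j$th of these steps, for $j>r$, the string $u$ is branching. It is then a suffix of $u_i$ and $v_i$, whose counts are therefore at most $j-1$. Each cost in Table \ref{costs} is then at least $\log\frac j{j-1}$. These lower bounds add up to $\log m$.
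\end{proof}

\begin{remark}\label{enum}
Consider a sequence that lists all strings of length $1$, then all strings of length $2$, and so on. A prefix ending among the strings of length $n+1$ has length $N=\Theta(n2^n)$, and all $2^{n-1}$ strings of length $n-1$ are right special in it. By Lemma \ref{lower} its cost is $\Omega(N/\log N)$.
\end{remark}

\subsection{Cycle Systems}

In a de Bruijn string, short windows determine their position, which is bad for LZ. However, the number of bispecial strings is proportional to the length. We will nearly keep the first property while dividing the number of bispecial strings by almost the logarithm of the length. It is convenient to handle several cyclic strings at once.

Let $\sigma$ be the shift on $\bin^\Z$, so that $(\sigma z)[i]=z[i+1]$. A \emph{cycle system} is a finite nonempty set $X\subseteq\bin^\Z$ with $\sigma X=X$. Its elements are periodic, and its orbits under $\sigma$ are its \emph{cycles}. A string \emph{occurs in} $X$ if it occurs in some element of $X$. Right special and bispecial strings of $X$ are defined as before, and $\beta(X)$ is the number of bispecial strings. We call $X$ \emph{$\ell$-separated} if the map $z\mapsto z[0..\ell-1]$ is injective on $X$. In that case no string of length at least $\ell$ is right special in $X$.

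We use two operations. For each $k\ge1$, fix a primitive polynomial of degree $k$ over $\mathbb F_2$, with coefficients $p_0,\dots,p_k$, and define
$$(\pi z)[i]=\sum_{j=0}^kp_jz[i+j]\bmod2.$$
Such polynomials exist for every $k$. They have $p_0=p_k=1$, and every nonzero $z$ with $\pi z=0$ has least period $2^k-1$ \cite{Golomb}. Put $\Lift_k(Y)=\pi^{-1}(Y)$.

\begin{lemma}\label{lift}
Let $Y$ be an $\ell$-separated cycle system. Then $X=\Lift_k(Y)$ is an $(\ell+k)$-separated cycle system with $|X|=2^k|Y|$ and $\beta(X)\le2^k(\beta(Y)+1)$. If $|Y|<2^k-1$, then $X$ has at most $3|Y|$ cycles.
\end{lemma}

\begin{proof}
The map $\pi$ commutes with $\sigma$. As $p_0=p_k=1$, an element $z$ is determined by $\pi z$ and $z[0..k-1]$, and these can be chosen freely. Also $z[0..\ell+k-1]$ determines $(\pi z)[0..\ell-1]$. This gives the size and the separation.

The formula for $\pi$ maps strings of length $k+j$ to strings of length $j$, and each has $2^k$ preimages. If $|u|\ge k$, it maps $\{u0,u1\}$ onto $\{\pi(u)0,\pi(u)1\}$ and $\{0u,1u\}$ onto $\{0\pi(u),1\pi(u)\}$. So if $u$ is bispecial in $X$, then $\pi(u)$ is bispecial in $Y$. Fewer than $2^k$ strings are shorter than $k$, and the bound on $\beta(X)$ follows.

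Finally suppose $|Y|<2^k-1$. Let $y\in Y$ have least period $m\le|Y|$, and let $\pi z=y$. Then $z+\sigma^mz$ lies in the kernel of $\pi$, and every period of $z$ is a period of it. If it is nonzero, the cycle of $z$ therefore has at least $2^k-1$ elements. It is zero for at most one $z\in\pi^{-1}(y)$, because the sum of two such elements would be a nonzero element of the kernel with period $m<2^k-1$. So there are at most $|Y|+2^k|Y|/(2^k-1)\le3|Y|$ cycles.
\end{proof}

The second operation inserts a marker and a tag. For a string $\tau$ of length $r\ge1$, consider the \emph{template}
$$0\,1^{r+1}\,0\,\tau\,(0\,{*}^r)^r.$$
It has length $Q=r^2+3r+3$ and contains $q=r^2$ stars. Repeat it in both directions, with one copy starting at position $0$. For $y\in\bin^\Z$, let $\varphi(y)$ be the result of filling the stars with the bits of $y$ in order, with $y[0]$ in the first star after position $0$. Put
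$$\Tagg_\tau(Y)=\{\sigma^j\varphi(y):y\in Y,\ 0\le j<Q\}.$$
Since $\sigma^Q\varphi(y)=\varphi(\sigma^qy)$, this is a cycle system whenever $Y$ is.

\begin{lemma}\label{tag}
Let $Y$ be an $\ell$-separated cycle system, where $\ell\ge1$, and let $X=\Tagg_\tau(Y)$.
\begin{enumerate}
\item A string of length at least $2Q$ occurring in $X$ determines $\tau$ and its own alignment with the template.
\item $X$ is $Q(\lceil\ell/q\rceil+1)$-separated, and $|X|=Q|Y|$.
\item $\beta(X)\le q\beta(Y)+4^Q$, and $X$ has at most $q$ times as many cycles as $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Such a string contains a whole copy of the template. Its longest run of $1$s has length exactly $r+1$, and runs of that length occur only at the markers $01^{r+1}0$. This proves part 1. A window of the length in part 2 therefore determines its alignment and at least $\ell$ consecutive bits of $y$. It thus determines the pair $(j,y)$, which proves part 2.

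Let $u$ be bispecial in $X$ with $|u|\ge2Q$. Its alignment is fixed, so the positions immediately before and after it are stars. The string $u'$ filling the stars inside $u$ is then bispecial in $Y$. We can recover $u$ from $u'$ and from which of the $q$ stars precedes $u$. Fewer than $4^Q$ strings are shorter than $2Q$, so the bound on $\beta(X)$ follows. The cycles of $X$ correspond to the orbits of $\sigma^q$ on $Y$, and each cycle of $Y$ splits into at most $q$ of these.
\end{proof}

With the tag $\tau=0$ we have $Q=7$ and $q=1$. Let $Y_0$ consist of the all-zero element, and put $Y_{h+1}=\Lift_1(\Tagg_0(Y_h))$. Each round multiplies the size by $14$, takes a separation length $\ell$ to $7\ell+8$, and takes $\beta$ to at most $2\beta+O(1)$. This proves the following.

\begin{corollary}\label{seed}
$Y_h$ is $O(7^h)$-separated, $|Y_h|=14^h$ and $\beta(Y_h)=O(2^h)$.
\end{corollary}

\subsection{Construction and Properties of $S$}

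Fix a function $f$ with $f(N)\to\infty$. We first replace it by a slowly varying one. Put $F(n)=\max\{1,\min_{N\ge2^{n-1}}f(N)\}$, and define
$$g(1)=1,\qquad g(n+1)=\min\big\{F(n+1)^{1/4},\ g(n)\sqrt{1+1/n}\big\}.$$
Then $g$ is nondecreasing and $g\le F^{1/4}$. It tends to infinity, because $F$ does and $\prod_n(1+1/n)$ diverges. From $n$ to $n+1$, the quantity $n/g(n)$ is multiplied by a number in $[1,2]$. Put
$$h_n=\lfloor\log_7(n/g(n))\rfloor,\qquad L_n=7^{h_n}.$$
Then $h_{n+1}-h_n\in\{0,1\}$ and $n/(7g(n))<L_n\le n/g(n)$. In particular $L_n=o(n)$.

For $n\ge1$ let $\tau_n$ be the binary expansion of $n$, and let $Q_n$ and $q_n$ be the parameters of its template. Then $Q_n\le Q_{n+1}\le2Q_n$, $Q_n=O(\log^2n)$ and $Q_n/q_n\to1$. Define
$$X_n=\Tagg_{\tau_n}(\Lift_n(Y_{h_n})).$$
From each cycle of $X_n$ choose an element $z$. If the cycle has $m$ elements, its \emph{block} is $z[0..mL_n^2-1]$, which goes round the cycle $L_n^2$ times. Let $S_n$ be the concatenation of these blocks in any order, and let
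$$S=S_1S_2S_3\cdots.$$
We give position $j$ of this block the \emph{label} $\sigma^jz$. Each element of $X_n$ labels exactly $L_n^2$ positions of $S_n$. An occurrence of a string in $S$ \emph{straddles} if it is not contained in one block.

\begin{lemma}\label{props}
Let $x=S\pre N$ end in $S_n$, and let $Z=X_1\cup\dots\cup X_n$. There is an integer $\ell=n+o(n)$, with $\ell\ge n$, such that the following hold as $N\to\infty$.
\begin{enumerate}
\item $N\ge2^{n-1}$ and $\log N=n+O(\log n)$.
\item $Z$ is $\ell$-separated, and each element of $Z$ labels at most $L_n^2$ positions of $x$.
\item $\beta(Z)=O(N/L_n^3)$.
\item $x$ meets $n^{O(1)}$ blocks and has $n^{O(1)}$ straddling occurrences of length at most $\ell+1$.
\item Each string of length $\ell$ occurs $n^{O(1)}$ times in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|S_n|=L_n^2|X_n|=Q_n2^{n+h_n}L_n^3$. So $|S_{n+1}|/|S_n|$ is bounded and at least $2$. Hence $N=\Theta(|S_n|)$, and part 1 follows.

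By Lemmas \ref{lift} and \ref{tag} and Corollary \ref{seed}, $X_m$ is separated at length
$$Q_m\big(\lceil(m+O(L_m))/q_m\rceil+1\big)=m+o(m).$$
Let $\ell$ be the largest of these lengths for $m\le n$. It is $n+o(n)$, and is at least $\max\{n,2Q_n\}$. The tags are distinct, so by Lemma \ref{tag}(1) no string of length at least $2Q_n$ occurs in two of $X_1,\dots,X_n$. This gives part 2. It also gives
$$\beta(Z)\le4^{Q_n}+\sum_{m\le n}\beta(X_m)\le4^{Q_n}+\sum_{m\le n}\big(O(q_m2^{m+h_m})+4^{Q_m}\big)=O(Q_n2^{n+h_n}),$$
which is part 3.

For large $m$ we have $|Y_{h_m}|\le m^2<2^m-1$, so $X_m$ has at most $3q_mm^2$ cycles. This gives part 4. By part 2, all non-straddling occurrences of a given string of length $\ell$ start at the same label. There are at most $L_n^2$ of them, and part 5 follows.
\end{proof}

\subsection{The Compression of $S$}

\begin{theorem}\label{ppmS}
For almost every $N$, $|\PPMun(S\pre N)|\le f(N)\Phi(N)$.
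\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{props} and apply Lemma \ref{upper}. Let $u$ be bispecial in $x$ with $|u|<\ell$. Either $u$ is bispecial in $Z$, or one of $u0,u1,0u,1u$ has a straddling occurrence. There are therefore $O(N/L_n^3)+n^{O(1)}$ such strings. Adding the $\ell$ prefixes, we may take $B=CN/L_n^3$ for a constant $C$.

No string of length $\ell$ is right special in $Z$. So if such a string $u$ is right special in $x$, then $u0$ or $u1$ has a straddling occurrence. There are $n^{O(1)}$ such strings and each occurs $n^{O(1)}$ times, so we may take $D=n^{O(1)}$. Hence
$$|\PPMun(x)|=O\Big(\frac{N\log n}{L_n^3}\Big)+n^{O(1)}=O\big(g(n)^3\,\Phi(N)\big).$$
For large $N$ we have $g(n)^3\le f(N)^{3/4}=o(f(N))$, which completes the proof.
\end{proof}

\section{Lempel-Ziv 78}\label{lz}

\subsection{The Incompressibility of $S$}

Each cycle in $S_n$ is traversed $L_n^2$ times, which may be nearly $n^2$. If LZ started a phrase at the same label on every traversal, those phrases would become far longer than $\log N$. The next proof shows that, at almost all labels, only $o(n)$ long phrases can start.

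\begin{theorem}\label{lzS}
$\rho_\LZ(S)=1$.
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{props} and put $k=\lfloor n-\sqrt n\rfloor$. If a phrase of $x$ has length $\ell+j$, its first $\ell$ bits begin at least $j+1$ phrases. By Lemma \ref{props}(5), every phrase therefore has length $n^{O(1)}$.

Call a phrase \emph{irregular} if it has length at most $k$, contains the first or last position of a block, or is the last phrase of $x$. There are at most $2^{k+1}+n^{O(1)}$ irregular phrases. Call a phrase \emph{bad} if it is irregular or has a common prefix of length $\ell$ with an irregular phrase, and \emph{good} otherwise. There are at most $2^kn^{O(1)}$ bad phrases. Good phrases do not straddle and $Z$ is $\ell$-separated, so we have:
\begin{quote}
$(\dagger)$ If a good phrase starts at label $z$, then each of its prefixes of length at least $\ell$ appears in the parsing as a good phrase starting at label $z$.
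\end{quote}

Call $z\in Z$ \emph{clean} if every phrase starting at label $z$ is good and comes directly after a good phrase. The first phrase is bad, and each bad phrase spoils at most two labels. Each label is carried by at most $L_n^2$ positions. So the phrases that start at labels which are not clean cover at most $2^kn^{O(1)}=o(N)$ bits.

\begin{claim}\label{short}
For large $N$, a phrase starting at a clean label has length at most $\ell+(\ell-k)+2L_n$.
\end{claim}

Suppose a phrase of length $\ell+J$, with $J\ge1$, starts at the clean label $z$. By $(\dagger)$, at least $J$ phrases start at label $z$. Consider the phrases directly before them. Each is good and lies in the same block as its successor. If it has length $j$, it therefore equals $z[-j..-1]$ and starts at label $\sigma^{-j}z$. These phrases are distinct strings, so their lengths are distinct, and all exceed $k$. Let
$$\ell+j_1<\dots<\ell+j_m$$
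be those of the lengths that exceed $\ell$. Then $m\ge J-(\ell-k)$, and $j_a\ge a$ for each $a$.

Put $m'=\min\{m,\ell\}$. For $0\le e<a\le m'$, property $(\dagger)$ gives a good phrase of length $\ell+j_a-e$ starting at label $\sigma^{-\ell-j_a}z$. Since $e<\ell$, this phrase contains the position $j_a$ places after its start, and that position has label $\sigma^{-\ell}z$. Different pairs $(a,e)$ give different positions. Indeed, different phrases are disjoint, and if two pairs give the same phrase and the same position in it, then they have the same $j_a$ and the same $e$. Hence $m'(m'+1)/2\le L_n^2$, so $m'\le2L_n$. For large $N$ this is less than $\ell$. Then $m=m'\le2L_n$, which proves the claim.

The bound in Claim \ref{short} is $n+o(n)=(1+o(1))\log N$, and it applies to phrases covering $N-o(N)$ bits. So $c(x)\ge(1-o(1))N/\log N$, and (L1) applies.
\end{proof}

\subsection{A Matching Lower Bound}

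\begin{theorem}\label{optimal}
If $U$ is any sequence with $\rho_\LZ(U)=1$, then $|\PPMun(U\pre N)|/\Phi(N)\to\infty$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1$. Write $x=U\pre N$, $P=\cost(x)$ and $n=\log N$, and put $\ell_0=\lceil(1-\varepsilon)n\rceil$ and $\ell_1=\lfloor(1+\varepsilon)n\rfloor$.

Let $d_K(\ell)$ be the number of strings of length $\ell$ occurring at least $K$ times in $x$. The difference $d_K(\ell+1)-d_K(\ell)$ is at most the number of strings $u$ of length $\ell$ for which both $u0$ and $u1$ occur at least $K$ times. By Lemma \ref{lower}, that number is at most $P/\log(2K)$. Hence
\begin{equation}\label{growth}
d_K(\ell)\le2^{\ell_0}+\frac{2\varepsilon nP}{\log(2K)}\qquad(\ell_0\le\ell\le\ell_1).
\end{equation}

By (L1), $c(x)\ge(1-o(1))N/n$. Only $O(N/n^2)$ phrases are shorter than $n-2\log n$. If $c'$ phrases are longer than $\ell_1$, then adding up lengths gives
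$$N\ge\big(c(x)-O(N/n^2)\big)(n-2\log n)+\varepsilon nc'\ge(1-o(1))N+\varepsilon nc',$$
so $c'=o(N/n)$. Discard these phrases, those of length at most $\ell_0$, and those starting in the last $\ell_1$ positions of $x$. At least $(1-o(1))N/n$ distinct phrases remain, with lengths in $(\ell_0,\ell_1]$.

Take $K=\lceil\sqrt n\rceil$. By \eqref{growth}, at most $o(N/n)+8\varepsilon^2n^2P/\log n$ of the remaining phrases occur $K$ or more times in $x$. Map each of the others to the substring of $x$ of length $\ell_1$ that starts where the phrase starts. Fewer than $K$ are mapped to any one string, since otherwise that string and all its prefixes would occur $K$ times. So there are at most $Kd_1(\ell_1)\le o(N/n)+O(n^{3/2}P)$ of them. Altogether
$$(1-o(1))\frac Nn\le(8\varepsilon^2+o(1))\frac{n^2P}{\log n}.$$
Thus $\liminf P/\Phi(N)\ge1/(8\varepsilon^2)$, and $\varepsilon$ was arbitrary.
\end{proof}

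\subsection{Main Result}

Theorems \ref{ppmS}, \ref{lzS} and \ref{optimal}, together with (L3), give our main theorem.

\begin{theorem}\label{main}
For a function $f:\N\to(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item $f(N)\to\infty$.
\item There exists a normal sequence $S$ with $\rho_\LZ(S)=1$ such that, for almost every $N$,
$$|\PPMun(S\pre N)|\le f(N)\,\frac{N\log\log N}{\log^3N}.$$
\end{enumerate}
\end{theorem}

The element chosen from each cycle was arbitrary, so for each $f\to\infty$ the construction gives uncountably many such sequences. As on any normal sequence, PPM with a fixed bound $k$ on the context length has ratio $1$ on them, because the probabilities assigned in each context of length $k$ tend to $1/2$.

\section{The Opposite Direction}

We now turn to sequences that LZ compresses to ratio $0$. We will see that on these the misses and guesses have negligible cost. The hits in a context used $m$ times cost at most $\log m$, and $(\log m)/m$ is largest over the positive integers at $m=3$. This is where the constant $\gamma=(\log3)/3$ comes from.

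\subsection{Counting Misses}

In this subsection and the next, $x$ is a string of length $N\ge2$ and all implied constants are absolute. The following lemma is used twice.

\begin{lemma}\label{frequent}
Let $K\ge1$ be an integer and $I$ a set of positions of $x$. For $i\in I$ let $w_i=x[s_i..i-1]$, where $0\le s_i\le i$ and $s_i$ is nondecreasing in $i$. Suppose that each string $w_i\overline{x[i]}$ occurs at least $K$ times in $x$, and that no string equals $w_i$ for more than four values of $i$. Then $|I|=O(N/\sqrt K)$.
\end{lemma}

\begin{proof}
We may assume $K\le N$, since otherwise $I$ is empty. Call a string \emph{frequent} if it occurs at least $K$ times in $x$. Substrings of frequent strings are frequent. Ordered by the prefix relation, the frequent strings form a binary tree. It has at most $N/K$ leaves, because two different leaves cannot occur at the same position. So at most $N/K-1$ strings $y$ have both $y0$ and $y1$ frequent. By symmetry, the same holds for $0y$ and $1y$. Hence the set
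$$A=\{\lambda\}\cup\{y:y0,y1\text{ are frequent}\}\cup\{ay:a\in\bin\text{ and }0y,1y\text{ are frequent}\}$$
has at most $3N/K$ elements.

A frequent string is determined by its length and its longest suffix in $A$. Indeed, if two different frequent strings of equal length have longest common suffix $y$, then one ends with $0y\in A$ and the other with $1y\in A$. Put $J=\lceil\sqrt K\rceil$, and call a frequent string \emph{near} if deleting at most $J$ bits from its front gives an element of $A$. There are at most $3(J+1)N/K$ near strings.

Let $i<i'$ be consecutive elements of $I$. At most $N/J$ such pairs have $s_{i'}-s_i>J$. For every other pair, we show that $w_i$ is near. If $s_{i'}>i$, then $|w_i|\le J$ and we use $\lambda\in A$. Otherwise let $y=x[s_{i'}..i-1]$. Then $yx[i]$ is a prefix of $w_{i'}$ and $y\overline{x[i]}$ is a suffix of $w_i\overline{x[i]}$. Both are frequent, so $y\in A$, and again $w_i$ is near. Therefore $|I|\le1+N/J+12(J+1)N/K=O(N/\sqrt K)$.
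\end{proof}

For $1\le i\le N$, let $z_i$ denote the longest suffix of $x\pre i$ with $\cnt_i(z_i)\ge1$. This is the longest relevant context.

\begin{lemma}\label{misses}
If $M\ge2$ is an integer and $c(x)\log N\le N/M^2$, then there are $O(N/\sqrt M)$ misses.
\end{lemma}

\begin{proof}
Let $i$ be a miss and write $z_i=x[a_i..i-1]$, where $a_i\ge1$. The string $z_i$ ends with $v_i$, so it is deterministic and predicts $\overline{x[i]}$. Thus $x[a_i..i]$ is a first occurrence. These strings are therefore distinct for different misses, and by Lemma \ref{basic}(2) the position $a_i$ strictly increases along the misses.

Choose a \emph{witness} for $i$, that is, a step $p<i$ which follows $z_i$. Then $x[p]=\overline{x[i]}$. Call $i$ \emph{popular} if at least $M$ later misses have the same witness. Put $\Lambda=\lceil M^{3/2}\log N\rceil$. We count three kinds of misses.

\emph{Popular misses.} Let $i<i'$ be misses with the same witness $p$. Then $x[i']=x[i]$, and both $z_i$ and $z_{i'}$ are suffixes of $x\pre p$. At step $i'$, the string $z_i$ is branching and $z_{i'}$ is not, so $z_{i'}$ is the longer of the two. The bit before the suffix $z_i$ of $x\pre p$ is $\overline{x[a_i-1]}$, since otherwise $z_i$ would not be the longest relevant context at step $i$. Hence the string
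$$\overline{x[a_i-1]}\;x[a_i..i]$$
has an occurrence ending at $i'$. If $i$ is popular, this string occurs at least $M$ times. Apply Lemma \ref{frequent} to the reversal of $x$, with $K=M$, the positions corresponding to $a_i-1$, and the reversals of the strings $x[a_i..i]$. It shows that there are $O(N/\sqrt M)$ popular misses.

\emph{Unpopular misses with $|z_i|\ge\Lambda$.} Here we charge as in \cite{KMP}. Call an interval $[s,e]$ with $s<e$ \emph{light} if
$$\occ{x[s..e]}x\le\tfrac12\,\occ{x[s..e-1]}x.$$
At most $\log N$ light intervals start at any one position. Let $i$ be an unpopular miss with witness $p$, and let $1\le j\le|z_i|$. The strings $x[i-j..i]$ and $x[p-j..p]$ differ exactly in their last bit, so at least one of the intervals $[i-j,i]$ and $[p-j,p]$ is light. Charge the pair $(i,j)$ to such an interval. A step is the witness of at most $M$ unpopular misses, so each interval is charged at most $M+1$ times. The sum of $|z_i|$ over unpopular misses is therefore at most $(M+1)N\log N$. Hence $O(N/\sqrt M)$ of them have $|z_i|\ge\Lambda$.

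\emph{Misses with $|z_i|<\Lambda$.} An LZ phrase without its last bit is empty or is an earlier phrase. So the first occurrence $x[a_i..i]$ must contain the last position of some phrase, and $i$ lies fewer than $\Lambda$ places after that position. There are at most $c(x)\Lambda=O(N/\sqrt M)$ such misses.
\end{proof}

\subsection{An Upper Bound for \PPMun}

\begin{theorem}\label{ceiling}
If $M\ge2$ is an integer and $c(x)\log N\le N/M^2$, then
$$|\PPMun(x)|\le\Big(\gamma+O\Big(\frac{\log M}{\sqrt M}\Big)\Big)N.$$
\end{theorem}

\begin{proof}
The hypothesis implies $N\ge M^2$. So the initial steps and the overhead of arithmetic coding fit in the error term. Let $\Gamma$ be the total cost of the misses and guesses.

\begin{claim}\label{gamma}
$\Gamma=O(N(\log M)/\sqrt M)$.
\end{claim}

Give a miss or guess $i$ the \emph{weight} $\omega_i=\cnt_i(u_i,\overline{x[i]})\ge1$. Since $\cnt_i(v_i)\le\omega_i$, Table \ref{costs} shows that it costs at most $2\log(\omega_i+3)$. By parts 1 and 2 of Lemma \ref{basic}, the starting position of $u_i$ is nondecreasing along these steps. By part 3, each string equals $u_i$ for at most four of them. So Lemma \ref{frequent} shows that, for every $K$, only $O(N/\sqrt K)$ of them have weight at least $K$. Those of weight at least $M$ therefore cost at most
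$$\sum_{j\ge0}O\Big(\frac N{\sqrt{2^jM}}\Big)\cdot2\log(2^{j+1}M+3)=O\Big(\frac{N\log M}{\sqrt M}\Big).$$
By Lemma \ref{misses}, the misses of weight less than $M$ obey the same bound.

It remains to treat the guesses of weight less than $M$. Let $m_i=\cnt_i(z_i)$. If step $i$ is a hit or a guess, then $z_ix[i]$ has occurred before, so $z_{i+1}=z_ix[i]$ and $m_{i+1}=\cnt_i(z_i,x[i])$. For a hit this gives $m_{i+1}=m_i$. For a guess we have $z_i=u_i$, so $m_{i+1}=m_i-\omega_i$ and the cost is $\log((m_i+2)/m_{i+1})$.

If $\omega_i<M$ and $m_i>M^2$, this cost is $O(1/M)$. Such guesses contribute $O(N/M)$ in total. For any guess we have $1\le m_{i+1}\le m_i-1$, so
$$\frac{m_i+2}{m_i}\le\Big(\frac{m_i}{m_i-1}\Big)^2\le\Big(\frac{m_i}{m_{i+1}}\Big)^2,$$
and the cost is at most $3\log(m_i/m_{i+1})$. Along a stretch of consecutive hits and guesses, $m_i$ does not increase. By telescoping, the guesses with $m_i\le M^2$ in one stretch cost at most $6\log M$. By Lemma \ref{misses} there are $O(N/\sqrt M)$ maximal stretches. This proves the claim.

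Now group the hits according to the string $v=v_i$. If $v$ is also used by a miss, then by Lemma \ref{basic}(3) its hits together cost less than that miss. These groups cost at most $\Gamma$.

Let $V$ be the set of strings belonging to the other groups. From the first hit in $v\in V$ onwards, all proper suffixes of $v$ are branching. So while $v$ remains deterministic, every further step that follows $v$ has $v_i=v$. None of these steps is a miss, so $v$ is still deterministic at the end of $x$. Consequently no element of $V$ is a proper suffix of another, and each step follows at most one element of $V$. By Lemma \ref{basic}(3), these groups cost at most
$$\sum_{v\in V}\log\cnt_N(v)\le\gamma\sum_{v\in V}\cnt_N(v)\le\gamma N.$$
The non-initial steps thus cost at most $\gamma N+2\Gamma$, and Claim \ref{gamma} completes the proof.
\end{proof}

\subsection{Construction and Properties of $T$}

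We now build a sequence on which almost every bit belongs to a context used exactly three times.

Fix a normal sequence $W$ such that, for all large $j$, no string of length $\lceil4\log j\rceil$ occurs twice in $W[0..j]$. A uniformly random sequence has both properties with probability $1$. For the second, two given windows of length $\kappa$ agree with probability $2^{-\kappa}$, even if they overlap. So the property fails at $j$ with probability $O(j^{-2})$, and the Borel--Cantelli lemma applies.

For $j\ge3$ and $s=\lfloor j/3\rfloor$, define
$$T_j=\overline{W[s]}\cdot W[s+1..j-1]\cdot\overline{W[j]},\qquad T=T_3T_4T_5\cdots.$$
We call $W[s+1..j-1]$ the \emph{core} of $T_j$. A prefix of $T$ ending in $T_j$ has length $\Theta(j^2)$.

\begin{lemma}\label{lzT}
$T$ is normal, and $c(T\pre N)=O(N^{3/4})$.
\end{lemma}

\begin{proof}
Fix a string $w$. Applying the normality of $W$ to its prefixes of lengths $\lfloor j/3\rfloor$ and $j$ gives $\occ w{T_j}=(2^{-|w|}+o(1))|T_j|$. Suppose $T\pre N$ ends in $T_j$. The boundaries between the pieces and the last piece account for $O(j)=o(N)$ occurrences of $w$. So $T$ is normal.

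At most $2j$ phrases of $T\pre N$ contain a complemented bit. The rest are substrings of $W[0..j]$, and $O(j^{3/2})$ such strings have length at most $\sqrt j$. At most $N/\sqrt j=O(j^{3/2})$ phrases are longer than $\sqrt j$.
\end{proof}

\begin{lemma}\label{ppmT}
$\rho_{\PPMun}(T)\ge\gamma$.
\end{lemma}

\begin{proof}
Let $s$ be large, let $j=3s+r$ with $r\in\{1,2\}$, and let $s+1+\sqrt s\le p<3s$. Consider the step $i$ that encodes the bit $W[p]$ in the core of $T_j$. Put
$$u=W[s+1..p-1],\qquad v=\overline{W[s]}\,u,$$
so that step $i$ follows $v$. The string $u$ is branching at step $i$, because $uW[p]$ occurs in $T_{3s}$ and $u\overline{W[p]}$ is a suffix of $T_p$.

We show that $v$ occurs in $T_3\cdots T_j$ only as a prefix of $T_{3s},\dots,T_j$. Put $\kappa=\lceil4\log j\rceil$. The pieces whose cores are shorter than $\kappa$ form a prefix of $T$ of length $O(\kappa^2)$, while $|u|\ge\sqrt s$. So in any occurrence of $v$, some $\kappa$ consecutive bits of $u$ lie inside the core of a single piece $T_{j'}$ with $j'\le j$. These $\kappa$ bits occur only once in $W[0..j]$, so they have the same indices in $W$ whether they are read in $u$ or in that core. Since $\lfloor j'/3\rfloor\le s$, the first bit of $v$ is then the bit of $T_{j'}$ that corresponds to index $s$ of $W$. If $\lfloor j'/3\rfloor<s$, that bit is $W[s]$, which is a contradiction. So $\lfloor j'/3\rfloor=s$, and the occurrence is a prefix of $T_{j'}$.

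It follows that $\cnt_i(v)=\cnt_i(v,W[p])=r$. So $u_i=u$ and $v_i=v$, and step $i$ is a hit of cost $\log\frac{r+1}r$. Summing over $r$ and $p$, the string $T_{3s}T_{3s+1}T_{3s+2}$ costs at least $(2s-O(\sqrt s))\log3$. Its length is $6s+6$. Summing over $s$ gives $\cost(T\pre N)\ge(\gamma-o(1))N$.
\end{proof}

We can now answer the question of \cite{JM}.

\begin{theorem}\label{opposite}
Let $\gamma=(\log_23)/3$.
\begin{enumerate}
\item For every sequence $U$, if $R_\LZ(U)=0$ then $R_{\PPMun}(U)\le\gamma$, and if $\rho_\LZ(U)=0$ then $\rho_{\PPMun}(U)\le\gamma$.
\item There exists a normal sequence $T$ with $R_\LZ(T)=0$ and $\rho_{\PPMun}(T)=R_{\PPMun}(T)=\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $M\ge2$. By (L2), the hypothesis of Theorem \ref{ceiling} holds for almost every prefix of $U$ if $R_\LZ(U)=0$, and for infinitely many prefixes if $\rho_\LZ(U)=0$. Letting $M\to\infty$ gives part 1. Part 2 follows from part 1 and Lemmas \ref{lzT} and \ref{ppmT}.
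\end{proof}

\section{Open Questions}

What is the largest \PPMun\ ratio of a sequence whose LZ ratio is a given $\alpha\in(0,1]$? Theorem \ref{ceiling} bounds it by $\gamma+O(\alpha^{1/4}\log(1/\alpha))$ as $\alpha\to0$. Among sequences that enumerate all strings in order of length, where between $N/\log N$ and $N\log\log N/\log N$ does the shortest \PPMun\ code lie? Finally, our analysis uses the binary alphabet and Method C throughout. What replaces $\Phi$ and $\gamma$ for larger alphabets and other escape methods?

\begin{thebibliography}{99}

\bibitem{BCH} V. Becher, O. Carton and P. A. Heiber. Normality and automata. \emph{J. Comput. Syst. Sci.}, 81(8):1592--1613, 2015.

\bibitem{BH} V. Becher and P. A. Heiber. Normal numbers and finite automata. \emph{Theor. Comput. Sci.}, 477:109--116, 2013.

\bibitem{STPD} R. Becker, D. Cenzato, T. Gagie, S.-H. Kim, R. Groot Koerkamp, G. Manzini and N. Prezza. Compressing suffix trees by path decompositions. arXiv:2506.14734, 2025.

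\bibitem{Borel} \'E. Borel. Les probabilit\'es d\'enombrables et leurs applications arithm\'etiques. \emph{Rend. Circ. Mat. Palermo}, 27:247--271, 1909.

\bibitem{Cassaigne} J. Cassaigne. Complexit\'e et facteurs sp\'eciaux. \emph{Bull. Belg. Math. Soc. Simon Stevin}, 4(1):67--88, 1997.

\bibitem{CT} J. G. Cleary and W. J. Teahan. Unbounded length contexts for PPM. \emph{Comput. J.}, 40(2/3):67--75, 1997.

\bibitem{CW} J. G. Cleary and I. H. Witten. Data compression using adaptive coding and partial string matching. \emph{IEEE Trans. Commun.}, 32(4):396--402, 1984.

\bibitem{DLLM} J. J. Dai, J. I. Lathrop, J. H. Lutz and E. Mayordomo. Finite-state dimension. \emph{Theor. Comput. Sci.}, 310:1--33, 2004.

\bibitem{Golomb} S. W. Golomb. \emph{Shift Register Sequences}. Holden-Day, 1967.

\bibitem{JM} L. Jordon and P. Moser. A normal sequence compressed by PPM* but not by Lempel-Ziv 78. In \emph{SOFSEM 2021}, LNCS 12607, pages 389--399. Springer, 2021. We refer to the version arXiv:2009.04827.

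\bibitem{JM2} L. Jordon and P. Moser. Normal sequences with non-maximal automatic complexity. In \emph{FSTTCS 2021}, article 47. arXiv:2107.05979.

\bibitem{KMP} J. K\"arkk\"ainen, G. Manzini and S. J. Puglisi. Permuted longest-common-prefix array. In \emph{CPM 2009}, LNCS 5577, pages 181--192. Springer, 2009.

\bibitem{LP} G. Lagarde and S. Perifel. Lempel-Ziv: a ``one-bit catastrophe'' but not a tragedy. In \emph{SODA 2018}. arXiv:1707.04312.

\bibitem{LS} J. I. Lathrop and M. Strauss. A universal upper bound on the performance of the Lempel-Ziv algorithm on maliciously-constructed data. In \emph{Compression and Complexity of Sequences 1997}, pages 123--135. IEEE, 1997.

\bibitem{Lempel} A. Lempel. On a homomorphism of the de Bruijn graph and its applications to the design of feedback shift registers. \emph{IEEE Trans. Comput.}, C-19(12):1204--1209, 1970.

\bibitem{MMP} E. Mayordomo, P. Moser and S. Perifel. Polylog space compression, pushdown compression, and Lempel-Ziv are incomparable. \emph{Theory Comput. Syst.}, 48(4):731--766, 2011.

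\bibitem{Moffat} A. Moffat. Implementing the PPM data compression scheme. \emph{IEEE Trans. Commun.}, 38(11):1917--1921, 1990.

\bibitem{PS} L. A. Pierce II and P. C. Shields. Sequences incompressible by SLZ (LZW), yet fully compressible by ULZ. In \emph{Numbers, Information and Complexity}, pages 385--390. Springer, 2000.

\bibitem{SS} C.-P. Schnorr and H. Stimm. Endliche Automaten und Zufallsfolgen. \emph{Acta Inf.}, 1:345--359, 1972.

\bibitem{ZL} J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inf. Theory}, 24(5):530--536, 1978.

\end{thebibliography}

\end{document}
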